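**ON LOCAL ORACLE INEQUALITIES FOR SMOOTHING SPLINES**

Claude

*Autonomous unpublished manuscript*

The known oracle inequalities for smoothing splines concern the risk averaged over the whole design. We ask whether the best smoothing parameter for a part of the design can be matched too, whatever the regression function does elsewhere. It can: for any design and any weighted quadratic risk, a mixture of splines attains the oracle risk with leading constant one, and the additional price is proportional to the total variation of the weight. At the cost of a logarithmic factor, one estimator does this for all weights at once. Both remainders are of optimal order. The usual inequality for unbiased risk estimation becomes false on a subinterval, and we find the order of the necessary correction.

Key words: splines, weighted risk, oracle inequality, spatial adaptation, unbiased risk estimation, aggregation.

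2020 Mathematics Subject Classification: Primary 62G08; secondary 62C20.

## 1. Introduction and Main Results

A smoothing spline has the same stiffness everywhere, although the best stiffness usually changes from place to place. Even for a very smooth signal, the bias near the end points may dominate the global risk [18], so that the globally best parameter is a poor one in the interior. This paper is about tuning a spline locally. We observe

$$Y_i=f(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $0\le X_1<\dots<X_n\le1$ is an arbitrary design, $\sigma$ is known, and the $\varepsilon_i$ are independent $\mathcal N(0,1)$. The smoothing spline of order $m<n$ is

$$\hat f_\alpha=\arg\min_u\Big\{\frac1n\sum_{i=1}^n[Y_i-u(X_i)]^2+\alpha\int_0^1[u^{(m)}(x)]^2dx\Big\}.$$

We identify a function with the vector of its values on the design and write $\hat f_\alpha=S_\alpha Y$. The limits $\alpha=0$ (interpolation) and $\alpha=\infty$ (polynomial fit) are included. For weights $w_i\ge0$ put

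$$R_w(\hat f,f)=\frac1n\mathbf E\sum_{i=1}^nw_i(\hat f_i-f_i)^2,\qquad R_w^*(f)=\min_{\alpha\in[0,\infty]}R_w(\hat f_\alpha,f).$$

Minimizing the unbiased estimate of this risk gives

$$\hat\alpha_w=\arg\min_\alpha\sum_{i=1}^nw_i\big[(Y_i-\hat f_{\alpha,i})^2+2\sigma^2(S_\alpha)_{ii}\big].\tag{2}$$

The case $w\equiv1$ is well understood. Following Kneip [14], Cao and Golubev [5] proved that for all $f$ and $\gamma\in(0,1)$

$$R_1(\hat f_{\hat\alpha_1},f)\le\frac1{1-\gamma}\Big\{R_1^*(f)+\frac{C\sigma^2}{n\gamma}\Big\}.\tag{3}$$

Throughout, $C$ stands for absolute constants, which may differ from line to line. Exponential weighting improves on (3), see [7], and Bellec and Yang [2] reached $R^*_1(f)+C\sigma^2/n$ by $Q$-aggregation.

These results use a basis that diagonalizes both the smoothers and the loss. For other weights there is in general no such basis, and the bias is no longer monotone in $\alpha$. In fact, the bias on a subinterval may vanish at one prescribed $\alpha>0$ and be arbitrarily large at the other positive values (see (20) below). So a bound for a finite grid of parameters, such as that of [1], does not reach $R_w^*(f)$ uniformly in $f$. Local criteria like (2) are used in practice [8], and there is asymptotic theory for local bandwidth selection [19], for splines with a variable penalty [13], and for weighted cross validation [20]. We know of no local counterpart of (3) or of the bound in [2].

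It turns out that the relevant characteristics of a weight are

$$\|w\|_\infty=\max_iw_i,\qquad V(w)=\sum_{i=2}^n|w_i-w_{i-1}|.$$

For a probability measure $\pi$ on $[0,\infty]$ let $\hat f_\pi=\int\hat f_\alpha\,d\pi(\alpha)$ and

$$Q_i(\pi)=\frac12(Y_i-\hat f_{\pi,i})^2+\int\Big[\frac12(Y_i-\hat f_{\alpha,i})^2+2\sigma^2(S_\alpha)_{ii}\Big]d\pi(\alpha).$$

This is the contribution of the $i$th observation to the $Q$-aggregation criterion of [9], [10], [1]. Let $\bar\pi$ minimize $\sum_iw_iQ_i(\pi)$, and put $\bar f^w=\hat f_{\bar\pi}$.

**Theorem 1.** *For every design, every $f$ and every $w$,*

$$R_w(\bar f^w,f)\le R_w^*(f)+\frac{C\sigma^2}n\big[\|w\|_\infty+mV(w)\big].\tag{4}$$

For $w\equiv1$ this is the bound of [2] for splines. For the indicator of an interval, or any unimodal weight bounded by one, the remainder is $Cm\sigma^2/n$.

The estimator $\bar f^w$ depends on $w$. To serve all weights with one estimator, we give each design point its own measure and penalize the changes. Let $(\tilde\pi_1,\dots,\tilde\pi_n)$ minimize the convex functional

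$$\sum_{i=1}^nQ_i(\pi_i)+\tau\sigma^2\sum_{i=2}^n\|\pi_i-\pi_{i-1}\|_1,\tag{5}$$

where $\|\cdot\|_1$ is the total variation norm, and put $\tilde f_i=\hat f_{\tilde\pi_i,i}$.

**Theorem 2.** *There is an absolute constant $C_0$ such that if $\tau\ge C_0(m+\log n)$, then for every design, every $f$, and all $w$ simultaneously,*

$$R_w(\tilde f,f)\le R_w^*(f)+\frac{\sigma^2}n\big[C\|w\|_\infty+3\tau V(w)\big].\tag{6}$$

Thus $\tilde f$ competes on each interval with the spline that is best for that interval. Since $V(1)=0$, it also keeps the global remainder $C\sigma^2/n$, with no logarithm.

For the selection rule (2) we have the following bound.

**Theorem 3.** *For every design, every $f$ and $w$, and all $\gamma\in(0,1)$,*

$$R_w(\hat f_{\hat\alpha_w},f)\le\frac1{1-\gamma}\Big\{R_w^*(f)+\frac{C\sigma^2}{n\gamma}\Big[\|w\|_\infty\log\frac2\gamma+mV(w)\Big]\Big\}.\tag{7}$$

Three quantities in these bounds are absent from the global theory: $mV(w)$, $\log n$, and $\log(1/\gamma)$. All three are necessary.

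**Theorem 4.** (a) *Let $X_i=i/n$, and let $w$ be the indicator of a fixed union of $N$ disjoint closed intervals of positive length in $(0,1)$, so that $V(w)=2N$ for large $n$. Then, with the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\ \inf_{\hat f}\sup_f\frac n{\sigma^2}\big[R_w(\hat f,f)-R_w^*(f)\big]\ge(2N-1)m.$$

(b) *For any design, let an estimator satisfy $R_w(\hat f,f)\le R_w^*(f)+\rho\sigma^2/n$, $\rho\ge0$, for all $f$, for $w\equiv1$, and for the indicators of single points. Then*

$$\log\frac n{m+\rho}\le\big(1+\sqrt{1+\rho}\big)^2.$$

*In particular, $\rho\ge(1-o(1))\log n$ for fixed $m$.*

(c) *Let $m=1$. There are arbitrarily small $\gamma>0$ for which one can find $n$, a design, a function $f$, and an indicator $w$ of one interval such that*

$$R_w(\hat f_{\hat\alpha_w},f)\ge\frac1{1-\gamma}\Big\{R_w^*(f)+\frac{\sigma^2\log(1/\gamma)}{32\,n\gamma}\Big\}.$$

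**Remark 1.** Theorems 1–3 hold, with the same proofs, if both the estimators and the oracle are confined to a nonempty closed set of parameters. On the set $\{\alpha:\operatorname{tr}S_\alpha\le\sqrt n\}$ used in [5], one may replace $\sigma^2$ in the definitions of $\bar f^w$ and $\hat\alpha_w$ by any statistic $\hat\sigma^2$. This perturbs the criteria by a term that is linear in $\pi$ and has oscillation at most $2\sqrt n\|w\|_\infty|\hat\sigma^2-\sigma^2|$. Hence (4) and (7) remain true after $2n^{-1/2}\|w\|_\infty\mathbf E|\hat\sigma^2-\sigma^2|$ is added to the oracle risk. We have not evaluated $C$ and $C_0$.

**Remark 2.** The proofs of Theorems 1 and 3 apply to $S_\alpha=(I+\alpha K)^{-1}$ for any positive semidefinite $K$. The term $mV(w)$ is then replaced by $\int_0^\infty r(u)\,du$, where $r(u)$ is the rank of the submatrix $(K_{ij})_{w_i>u\ge w_j}$. For a graph Laplacian this is at most the sum of $|w_i-w_j|$ over the edges.

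A natural application of Theorem 2 is to variable smoothing parameters. Take $\tau=C_0(m+\log n)$, a set $J$ of consecutive indices, and any deterministic sequence $(\alpha_i)_{i\in J}$ with $k$ changes. Adding (6) over the pieces gives

$$\mathbf E\sum_{i\in J}(\tilde f_i-f_i)^2\le\mathbf E\sum_{i\in J}(\hat f_{\alpha_i,i}-f_i)^2+C(k+1)(m+\log n)\sigma^2.$$

The idea of competing on all intervals at once comes from sequential prediction [12], [11]. The closest statistical result is due to Chatterjee and Goswami [6]. Their experts must predict each observation from the preceding ones, which excludes $S_\alpha Y$. Their remainder is of order $(\|f\|_\infty^2+\sigma^2\log n)\log n$ per piece.

The proofs rest on a geometric fact. On an interval, the error of the spline is the output of an ordered smoother applied to the noise, plus a vector from a subspace of dimension at most $2m+1$ that moves with $\alpha$. The first part leads to ordered processes in the sense of [5]. The vector may depend on $\alpha$ very irregularly, but the subspace turns only a bounded amount between consecutive eigenvalues. This is what makes the bounds uniform in $f$ and in the design.

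## 2. Proofs

**2.1. Preliminaries.** We take $\sigma=1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The measures $\bar\pi$ and $\tilde\pi_i$ exist by weak compactness, and the fitted values entering the risks are unique by strict convexity. In (2) any measurable minimizer may be used.

For $x\in\mathbb R^n$ let $u_x$ be the unique interpolant of $x$ minimizing $\int[u^{(m)}]^2$. Define $K$ by $x^\top Kx=n\int[u_x^{(m)}]^2$. Then $S_\alpha=(I+\alpha K)^{-1}$. By minimality,

$$y^\top Kx=n\int v^{(m)}u_x^{(m)}\quad\text{for any interpolant } v\in W_2^m \text{ of } y.\tag{8}$$

A *block* is a set of consecutive indices, and the blocks of a set are its maximal ones. Fix a nonempty $A\subset\{1,\dots,n\}$, let $P:\mathbb R^n\to\mathbb R^A$ be the restriction, and put

$$K_A=PKP^\top,\qquad H_\alpha=(I+\alpha K_A)^{-1},\qquad e=P\varepsilon,\qquad q_A=1+mV(\mathbf 1_A).$$

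**Lemma 1.** *There is a nonrandom subspace $G\subset\mathbb R^A$ with $\dim G\le q_A$ such that for all $0<\alpha<\infty$*

$$P(\hat f_\alpha-f)=H_\alpha e+z_\alpha,\qquad z_\alpha\in H_\alpha G.$$

*Moreover, $|\operatorname{tr}(PS_\alpha P^\top)-\operatorname{tr}H_\alpha|\le q_A$.*

*Proof.* Let $F=\{PKx:\ Px=0\}$. We first show that $\dim F\le mV(\mathbf 1_A)$.

Suppose that $Px=0$ and that $u_x,u_x',\dots,u_x^{(m-1)}$ vanish at every $X_j$ with $j\notin A$ adjacent to $A$. The second requirement amounts to at most $mV(\mathbf 1_A)$ linear conditions. For each block of $A$ take the interval between its two outer neighbours, continued to $0$ or $1$ if a neighbour is missing. Replacing $u_x$ by zero on these intervals gives an interpolant in $W_2^m$ whose energy is no larger. By uniqueness, $u_x$ vanishes there. Any $y$ supported on $A$ has a smooth interpolant supported on these intervals, so $PKx=0$ by (8). This proves the bound on $\dim F$.

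If $g=S_\alpha y$, then $(I+\alpha K_A)Pg=Py-\alpha PK(g-P^\top Pg)$. Hence

$$PS_\alpha y-H_\alpha Py\in H_\alpha F\quad\text{for all }y.\tag{9}$$

Since $H_\alpha Pf-Pf=-\alpha H_\alpha K_APf$, we may take $G=F+\operatorname{span}(K_APf)$. The matrix $PS_\alpha P^\top-H_\alpha$ has rank at most $\dim F$ by (9). Its norm is at most one, because both terms lie between $0$ and $I$. $\square$

We shall pass from sets to weights by the identities

$$w=\int_0^{\|w\|_\infty}\mathbf 1_{A_u}\,du,\qquad V(w)=\int_0^{\|w\|_\infty}V(\mathbf 1_{A_u})\,du,\qquad A_u=\{i:w_i>u\}.\tag{10}$$

**2.2. Moving subspaces and their properties.** In this subsection $G$ is any nonrandom subspace of dimension at most $q$, where $q\ge1$, and $\Pi_\alpha$ is the orthogonal projection onto $H_\alpha G$. A prime denotes differentiation in $s=\log\alpha$.

**Lemma 2.** *For $0<\alpha<\beta<\infty$,*

$$\int_{\log\alpha}^{\log\beta}\big(\|\Pi'\|_F+\sqrt q\,\|H'\|\big)\,ds\le Cq\big(1+\|H_\alpha-H_\beta\|_F^2\big).$$

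*Proof.* Let $\lambda_k$ be the eigenvalues of $K_A$ and $s_k=-\log\lambda_k\in(-\infty,\infty]$. The eigenvalues of $H$ are $h_k=1/(1+\exp(s-s_k))$, and $H'=-(I-H)H$. If the columns of a smooth matrix function $W$ form a basis of $HG$, and $W^+$ is its pseudoinverse, then $\Pi'$ is the sum of $(I-\Pi)W'W^+$ and its transpose. So

$$\|\Pi'\|_F\le2\|W'W^+\|_F.\tag{11}$$

Taking $W=HW_0$ with constant $W_0$, we get $\|\Pi'\|_F\le2\sqrt q$. This settles the case $\log(\beta/\alpha)\le1$.

Next consider a finite interval $(a,b)$ containing no $s_k$. Let $\Gamma$ project onto the eigenvectors with $s_k\ge b$. Let $D$ have the same eigenvectors as $K_A$ and the eigenvalues $d_k=1/(1+\exp(-|s-s_k|))\in[1/2,1]$. On $(a,b)$ we have $h_k=d_k$ if $s_k\ge b$, and $h_k=d_k\exp(-s)/\lambda_k$ otherwise. Therefore

$$HG=D\,[\Gamma+\exp(-s)(I-\Gamma)]\,G_0$$

with a subspace $G_0$ independent of $s$.

Choose an orthonormal basis $v_j$ of $G_0$ diagonalizing the form $\|\Gamma v\|^2$. The vectors $\Gamma v_j$ are pairwise orthogonal, and so are the $(I-\Gamma)v_j$. Hence the vectors $\Gamma v_j+\exp(-s)(I-\Gamma)v_j$, once normalized, are the orthonormal columns of a matrix $U$. Each of them moves monotonically along at most a quarter of a circle, so $\int_a^b\|U'\|_Fds\le\pi q/2$.

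Both $\|D'\|$ and $\|H'\|$ are bounded by $\exp(a-s)+\exp(s-b)$, whose integral is at most $2$. Apply (11) with $W=DU$, for which $\|W^+\|\le2$. The contribution of $(a,b)$ to the integral in the lemma is at most

$$4(2\sqrt q+\pi q/2)+2\sqrt q\le17q.$$

Finally, if $\log(\beta/\alpha)>1$, every $s_k\in[\log\alpha,\log\beta]$ satisfies $h_k(\alpha)-h_k(\beta)\ge1/(1+\exp(-1))-1/2>1/5$. There are thus at most $25\|H_\alpha-H_\beta\|_F^2$ such points, and we sum over the intervals between them. $\square$

**Lemma 3.** *Let $M_\alpha=\Pi_\alpha(M-cH_\alpha)$, where $M$ is a fixed matrix, $\|M\|\le3$ and $|c|\le1$. For $\beta\in(0,\infty]$, $t\in(0,1]$ and $x>0$, with probability at least $1-\exp(-x)$,*

$$\sup_{0<\alpha<\infty}\big[\|M_\alpha e\|^2-t\|H_\alpha-H_\beta\|_F^2\big]\le C\big[q+\log(1/t)+x\big].$$

*Proof.* For an integer $j\ge1$ the set $\{\alpha:t\|H_\alpha-H_\beta\|_F^2\le j\}$ is an interval, since the $h_k$ are monotone. We have $\|M_\alpha'\|_F\le4\|\Pi'\|_F+\sqrt q\|H'\|$. By Lemma 2, the interval can be cut into at most $C_1qj/t$ pieces on each of which $\int\|M_\alpha'\|_Fds\le1$.

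On one piece, $\sup\|M_\alpha e\|\le\|M_{\alpha_0}e\|+\int\|M'_\alpha e\|ds$ for any point $\alpha_0$ of the piece. So this supremum has mean at most $4\sqrt q+1$. It is also a $4$-Lipschitz function of $e$. By Gaussian concentration [3], its square exceeds $50q+64y$ with probability at most $\exp(-y)$.

Take $y=y_j=x+\log(2C_1qj^3/t)$. The exceptional probabilities, summed over all pieces and all $j$, do not exceed $\exp(-x)$. Outside the exceptional event, the supremum in the lemma is at most $\max_j[50q+64y_j-(j-1)]$. $\square$

**2.3. Deviations of the local criteria.** We need an exponential version of Lemma 4 in [5]. The short proof below is a form of the demimartingale argument of Newman and Wright [17]; see also [16].

**Lemma 4.** *Let $\xi_k$ be finitely many independent $\mathcal N(0,1)$ variables, and let $\eta_k=\pm(\xi_k^2-1)$ with a common sign. Let $a_k(t)\in[0,1]$ be continuous functions on an interval, all nondecreasing or all nonincreasing. Then for $\mu\in(0,1]$ and $x>0$*

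$$\mathbf P\Big\{\sup_t\sum_k[a_k(t)\eta_k-\mu a_k^2(t)]>\frac{4x}\mu\Big\}\le\exp(-x).$$

*Proof.* It suffices to consider finitely many points $t_j$, numbered so that $a_k(t_j)$ is nondecreasing in $j$. Put $\lambda=\mu/4$. Let $\mathbf P_j$ be the law of $(\eta_k)$ whose density $\Lambda_j$ with respect to $\mathbf P$ is proportional to $\exp[\lambda\sum_ka_k(t_j)\eta_k]$. Since $\log\mathbf E\exp(u\eta_k)\le2u^2$ for $|u|\le1/4$,

$$\log\Lambda_j\ge\lambda\sum_k[a_k(t_j)\eta_k-\mu a_k^2(t_j)].$$

The $\mathbf P_j$ are product measures whose marginals increase stochastically with $j$. The events $\Omega_j=\{\max_{l\le j}\log\Lambda_l>x\}$ are increasing in $(\eta_k)$. Hence, with $\Omega_0=\emptyset$ and $\mathbf P_0=\mathbf P$,

$$\exp(x)\,\mathbf P(\Omega_j\setminus\Omega_{j-1})\le\mathbf P_j(\Omega_j)-\mathbf P_j(\Omega_{j-1})\le\mathbf P_j(\Omega_j)-\mathbf P_{j-1}(\Omega_{j-1}).$$

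The right-hand sides add up to at most one. $\square$

Introduce the notation

$$\ell_i(\alpha)=(\hat f_{\alpha,i}-f_i)^2,\qquad r_i(\alpha)=2\varepsilon_i(\hat f_{\alpha,i}-f_i)-2(S_\alpha)_{ii},$$

$$\zeta_i(\alpha,\beta)=r_i(\alpha)-r_i(\beta)-\tfrac12(\hat f_{\alpha,i}-\hat f_{\beta,i})^2.$$

**Lemma 5.** *Fix $A$, $\beta\in[0,\infty]$, $\gamma\in(0,1)$ and $x>0$. Each of the following inequalities holds with probability at least $1-\exp(-x)$:*

$$Z_A:=\sup_\alpha\sum_{i\in A}\zeta_i(\alpha,\beta)\le C(q_A+x),\tag{12}$$

$$\sup_\alpha\sum_{i\in A}[r_i(\alpha)-\gamma\ell_i(\alpha)]\le\frac C\gamma\Big(q_A+\log\frac1\gamma+x\Big).\tag{13}$$

*Proof.* By continuity we may assume $0<\alpha,\beta<\infty$. Let $\xi_k$ be the coordinates of $e$ in an orthonormal eigenbasis of $K_A$, and let $\Delta=H_\alpha-H_\beta$, with eigenvalues $\Delta_k$. By Lemma 1, $P(\hat f_\alpha-\hat f_\beta)=\Delta e+z$, where $z=z_\alpha-z_\beta$. The identities

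$$H_\alpha=H_\alpha H_\beta(I+\beta K_A),\qquad H_\beta=H_\alpha H_\beta(I+\alpha K_A)$$

show that $z\in H_\alpha G_1$, where $G_1=H_\beta(G+K_AG)$. This subspace does not depend on $\alpha$ and has dimension at most $2q_A$. Let $\Pi_\alpha$ project onto $H_\alpha G_1$. Maximizing over $z$, we obtain

$$\begin{aligned}\sum_{i\in A}\zeta_i(\alpha,\beta)&\le4q_A+2\langle e,\Delta e+z\rangle-2\operatorname{tr}\Delta-\tfrac12\|\Delta e+z\|^2\\&\le4q_A+2\sum_k\Big[\Delta_k(\xi_k^2-1)-\frac{\Delta_k^2}{16}\Big]+\frac12\sum_k\Big[\Delta_k^2(1-\xi_k^2)-\frac{\Delta_k^2}4\Big]\\&\quad+\frac12\Big[\|\Pi_\alpha(2I-\Delta)e\|^2-\frac12\|\Delta\|_F^2\Big].\end{aligned}$$

On each side of $\beta$ the $\Delta_k$ have a common sign, and the $|\Delta_k|$ are monotone in the same direction. Also $\Delta_k^4\le\Delta_k^2$. So Lemma 4 bounds the two sums. Lemma 3 with $M=2I+H_\beta$, $c=1$, $t=1/2$ bounds the last term. A union bound gives (12).

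Now let $\Pi_\alpha$ project onto $H_\alpha G$. In the same way,

$$\begin{aligned}\sum_{i\in A}[r_i(\alpha)-\gamma\ell_i(\alpha)]&\le2q_A+2\sum_k\Big[h_k(\xi_k^2-1)-\frac{\gamma h_k^2}6\Big]+\gamma\sum_k\Big[h_k^2(1-\xi_k^2)-\frac{h_k^2}3\Big]\\&\quad+\frac1\gamma\Big[\|\Pi_\alpha(I-\gamma H_\alpha)e\|^2-\frac{\gamma^2}3\|H_\alpha\|_F^2\Big].\end{aligned}$$

Since $\|H_\alpha\|_F\ge\|H_\alpha-H_\infty\|_F$, inequality (13) follows from Lemma 4 and from Lemma 3 with $\beta=\infty$, $t=\gamma^2/3$. $\square$

**2.4. Proof of Theorem 1.** Let $\delta_\beta$ be the unit mass at $\beta$. Expanding the squares, we find that for any $\pi$

$$(\hat f_{\pi,i}-f_i)^2-\ell_i(\beta)=\Big[Q_i(\pi)-Q_i(\delta_\beta)+\frac12(\hat f_{\pi,i}-\hat f_{\beta,i})^2\Big]+\int\zeta_i(\alpha,\beta)\,d\pi(\alpha).\tag{14}$$

The function $Q_i(\pi)-\hat f_{\pi,i}^2/2$ is affine in $\pi$. So the square bracket in (14) is minus the derivative of $Q_i((1-t)\pi+t\delta_\beta)$ at $t=0$. At the minimizer $\bar\pi$, the weighted sum of these brackets is therefore nonpositive. With (10) this gives

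$$\sum_iw_i(\bar f_i^w-f_i)^2\le\sum_iw_i\ell_i(\beta)+\int_0^{\|w\|_\infty}Z_{A_u}\,du.$$

By (12), $\mathbf EZ_{A_u}\le C[1+mV(\mathbf 1_{A_u})]$. Take expectations, use (10) again, and minimize over $\beta$. $\square$

**2.5. Proof of Theorem 2.** Fix a block $J$ and a value $\beta$, and put

$$T=\sum_{i:\ i-1,\,i\in J}\|\tilde\pi_i-\tilde\pi_{i-1}\|_1\le2n.$$

For $i\in J$ replace $\tilde\pi_i$ by $(1-t)\tilde\pi_i+t\delta_\beta$, and leave the other measures unchanged. The penalty in (5) grows by at most $t\tau[2V(\mathbf 1_J)-T]$, while the whole functional cannot decrease. Letting $t\downarrow0$ and using (14), we get

$$\sum_{i\in J}[(\tilde f_i-f_i)^2-\ell_i(\beta)]\le2\tau V(\mathbf 1_J)-\tau T+\sum_{i\in J}\int\zeta_i(\alpha,\beta)\,d\tilde\pi_i(\alpha).\tag{15}$$

To bound the last sum, we regard the mixing densities themselves as weights. Let $p_i=d\tilde\pi_i/d\nu$, where $\nu=\sum_i\tilde\pi_i$. Let $Z^*$ be the maximum of $Z_{J'}$ over all blocks $J'$. All these variables are nonnegative, because $\zeta_i(\beta,\beta)=0$.

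Fix $\alpha$. The level set $\{i\in J:p_i(\alpha)>u\}$ equals $J$ for $u<\min_{i\in J}p_i(\alpha)$. For other $u$, the number of its blocks is at most the number of neighbouring pairs in $J$ that it separates. Integration in $u$ yields

$$\sum_{i\in J}p_i(\alpha)\zeta_i(\alpha,\beta)\le Z_J\min_{i\in J}p_i(\alpha)+Z^*\sum_{i:\ i-1,\,i\in J}|p_i(\alpha)-p_{i-1}(\alpha)|.$$

Integrating with respect to $\nu$, we bound the last sum in (15) by $Z_J+Z^*T$. So the right-hand side of (15) is at most

$$2\tau V(\mathbf 1_J)+Z_J+2n(Z^*-\tau)_+.$$

There are at most $n^2$ blocks, and each has $q_{J'}\le1+2m$. By (12), $\mathbf E(Z^*-\tau)_+\le C/n$ if $C_0$ is large enough. Thus

$$\mathbf E\sum_{i\in J}[(\tilde f_i-f_i)^2-\ell_i(\beta)]\le C+(2\tau+Cm)V(\mathbf 1_J).$$

A set $A$ has at most $1+V(\mathbf 1_A)$ blocks, and their variations add up to $V(\mathbf 1_A)$. For large $C_0$, the corresponding expectation over $A$ is therefore at most $C+3\tau V(\mathbf 1_A)$. Now (6) follows from (10). $\square$

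**2.6. Proof of Theorem 3.** The criterion in (2) equals $\sum_iw_i[\ell_i(\alpha)-r_i(\alpha)+\varepsilon_i^2]$. Hence for any fixed $\beta$

$$(1-\gamma)\sum_iw_i\ell_i(\hat\alpha_w)\le\sum_iw_i[\ell_i(\beta)-r_i(\beta)]+\sup_\alpha\sum_iw_i[r_i(\alpha)-\gamma\ell_i(\alpha)].$$

We have $\mathbf Er_i(\beta)=0$. By (10) and (13), the mean of the supremum is at most $C\gamma^{-1}[\|w\|_\infty\log(2/\gamma)+mV(w)]$. $\square$

**2.7. Proof of Theorem 4.** *Part* (a). Let $w=\mathbf 1_A$, $d=2mN$, and $\mathcal E_\alpha=\{PS_\alpha x:\ Px=0\}$. We call the $N+1$ blocks of the complement of $A$ gaps. The next lemma says that the values of $f$ on the gaps can steer the spline on $A$ independently at many values of $\alpha$.

**Lemma 6.** *Let $X_i=i/n$ and $L\ge1$. Suppose that every block of $A$ has at least $2m$ points and every gap has at least $2mL$ points. Then $\dim\mathcal E_\alpha=d$ for $0<\alpha<\infty$. For distinct $\alpha_1,\dots,\alpha_L\in(0,\infty)$ and arbitrary $y_j\in\mathcal E_{\alpha_j}$, there is $x$ with $Px=0$ and $PS_{\alpha_j}x=y_j$ for all $j$.*

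*Proof.* Extend $u_g$ as a natural spline to the real line. By (8), $u_g^{(2m)}$ is the measure with masses $(-1)^m(Kg)_i/n$ at the $X_i$. Let $B$ be the centred cardinal B-spline of order $2m$, and $\nabla^{2m}$ the central difference of that order. Peano's formula gives

$$(-1)^mn^{2m}(\nabla^{2m}g)_i=\sum_{|l|<m}B(l)(Kg)_{i+l},\qquad m<i\le n-m.\tag{16}$$

The polynomial $b(z)=\sum_{|l|<m}B(l)z^{m+l}$ satisfies $b(1)=1$.

A vector $c$ is orthogonal to $\mathcal E_\alpha$ exactly when $g=S_\alpha P^\top c$ vanishes off $A$. In that case $Kg=(P^\top c-g)/\alpha$ vanishes off $A$ too. Let $g(z)$ and $k(z)$ be the generating polynomials of $g$ and $Kg$ on one block. Since the gaps have at least $2m$ points, (16) implies

$$(-1)^mn^{2m}(z-1)^{2m}g(z)=b(z)k(z).$$

So $k(z)$ has a zero of order at least $2m$ at $z=1$. This imposes $2m$ independent conditions on $Kg$ for each block. The same identity shows that $Kg$ determines $g$, and hence $c$. Therefore $\dim\mathcal E_\alpha\ge d$. The opposite inequality follows from (9).

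For the second assertion, let $(c_j)\in\prod_j\mathcal E_{\alpha_j}$ be orthogonal to all $(PS_{\alpha_j}x)_j$ with $Px=0$. We must show that $c_j=0$. The sum of the vectors $g_j=S_{\alpha_j}P^\top c_j$ vanishes off $A$. On a gap, $Kg_j=-g_j/\alpha_j$. By (16), $g_j$ satisfies there a linear recurrence with characteristic polynomial

$$(-1)^mn^{2m}\alpha_j(z-1)^{2m}+b(z).$$

These polynomials have degree $2m$ and nonzero constant terms. They are pairwise coprime, since a common root would have to be $1$.

Extend each $g_j$ from the gap to a solution of its recurrence on $\mathbb Z$. The sum of the extensions solves a recurrence of order $2mL$ and has $2mL$ consecutive zeros, so it is zero. By coprimality each summand is zero. Thus each $g_j$ vanishes off $A$, which means $c_j\perp\mathcal E_{\alpha_j}$, and so $c_j=0$. $\square$

Fix $\rho,\delta>0$. Choose $L$ such that the ball of radius $\rho$ in $\mathbb R^d$ has a $\delta$-net of $L$ points. Lemma 6 applies for all large $n$, and we fix such an $n$.

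Along some sequence $\alpha\to\infty$, the spaces $\mathcal E_\alpha$ converge to a $d$-dimensional space $\mathcal E$. Let $v_1,\dots,v_L$ be a $\delta$-net of the ball of radius $\rho$ in $\mathcal E$. Recall that $S_\infty$ is a projection of rank $m$. Far along the sequence we can choose distinct $\alpha_j$ and vectors $y_j\in\mathcal E_{\alpha_j}$ with

$$\|y_j-v_j\|\le\delta,\qquad\rho\|S_{\alpha_j}-S_\infty\|\le\delta,\qquad\|S_{\alpha_j}\|_F^2\le m+\delta^2.\tag{17}$$

Take $x$ from Lemma 6. Let $\Theta\subset\mathbb R^A$ be a $d$-dimensional subspace that the contraction $I-PS_\infty P^\top$ maps into $\mathcal E$. Consider the signals

$$f=x+P^\top\theta,\qquad\theta\in\Theta,\quad\|\theta\|\le\rho.\tag{18}$$

The bias of $\hat f_{\alpha_j}$ on $A$ is $y_j-(I-PS_{\alpha_j}P^\top)\theta$. By (17), its norm is at most $3\delta$ for some $j$. Hence $nR_w^*(f)\le m+10\delta^2$ for all signals (18).

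On the other hand, $x$ is fixed, so (18) is a $d$-dimensional Gaussian shift model restricted to a ball. Its minimax quadratic risk depends only on $d$ and $\rho$, and tends to $d$ as $\rho\to\infty$. Letting $\rho\to\infty$ and $\delta\to0$ gives the lower bound $d-m$.

*Part* (b). We use the two-point argument of Lepski [15] and Brown and Low [4]. Assume that $a^2:=\log[n/(m+\rho)]>0$, since otherwise there is nothing to prove. At $f=0$ we have $nR_1^*=m$, so $\mathbf E_0\hat f_i^2\le(m+\rho)/n$ for some $i$. Let $f$ equal $a>0$ at $X_i$ and zero at the other design points. The likelihood ratio has second moment $\exp(a^2)$, and the Cauchy–Schwarz inequality gives

$$|\mathbf E_f\hat f_i|\le(\mathbf E_0\hat f_i^2)^{1/2}\exp(a^2/2)\le1.$$

Interpolation has risk one at $X_i$. Therefore $(a-1)_+^2\le\mathbf E_f(\hat f_i-a)^2\le1+\rho$, as claimed.

*Part* (c). For $m=1$ we have $g^\top Kg=\sum_i\kappa_i(g_{i+1}-g_i)^2$ with $\kappa_i=n/(X_{i+1}-X_i)$. A common factor can be absorbed in $\alpha$, so any positive $\kappa_i$ may be used.

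Fix a large integer $L$, a multiple $k$ of $4^L$, and $n>k+2L$. Let $A=\{1,\dots,k\}$ and $w=\mathbf 1_A$. For $j=1,\dots,L$ let $J_j$ consist of the last $4^{1-j}k$ points of $A$. Take $t>1$. Put $\kappa=t^j$ on the edge joining $J_j\setminus J_{j+1}$ to $J_{j+1}$ for $j<L$, and $\kappa=t^L$ on all other edges. Let $\alpha_j=t^{1/2-j}$.

Let $v$ be the last coordinate vector of $\mathbb R^n$ and $\varphi(\alpha)=PS_\alpha v$. The entries of $\varphi(\alpha)$ are positive for $\alpha\in(0,\infty]$. For finite $\alpha$, this vector is proportional to the minimizer of

$$\sum_{i\le k}x_i^2+\alpha\sum_{i\le k}\kappa_i(x_{i+1}-x_i)^2\quad\text{subject to }x_{k+1}=1.$$

As $t\to\infty$, the product $\alpha_j\kappa$ tends to zero on the first $j-1$ special edges and to infinity on all other edges. So at $\alpha_j$ the minimizer tends to $\mathbf 1_{J_j}$. Also, $S_{\alpha_j}$ tends to the operator of averaging over each of the sets $J_l\setminus J_{l+1}$, $l<j$, and over the rest of the design. Let $\Gamma_j$ project $\mathbb R^A$ onto the span of the indicators of these $j-1$ sets. Along a suitable sequence of pairs $(n,t)\to\infty$,

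$$\psi_j:=\frac{\varphi(\alpha_j)}{\|\varphi(\alpha_j)\|}\to\psi_j^0:=\frac{\mathbf 1_{J_j}}{|J_j|^{1/2}},\qquad\|PS_{\alpha_j}-\Gamma_jP\|_F\to0.\tag{19}$$

We take the noise from one infinite sequence and pass to a subsequence, so that $PS_{\alpha_j}\varepsilon\to\Gamma_je$ almost surely.

Now we choose the signal. Let $f=p(K)v$, where $p$ is a polynomial of degree at most $2L$. As $K$ is tridiagonal, $PK^lv=0$ for $l\le2L$. Moreover, $PS_\alpha Kx=-PS_\alpha x/\alpha$ whenever $Px=0$. Consequently

$$Pf=0,\qquad PS_\alpha f=p(-1/\alpha)\,\varphi(\alpha).\tag{20}$$

Put $D=L\sqrt{\log L}$, $c_1=(L^2-D)^{1/2}$, and $c_j=L$ for $j\ge2$. Take

$$p(u)=p_0(u)+\Lambda\prod_{j=1}^L(u+1/\alpha_j)^2,$$

where $\deg p_0<L$ and $p_0(-1/\alpha_j)\|\varphi(\alpha_j)\|=c_j$. Define

$$U(j,c)=\|e-c\psi_j-PS_{\alpha_j}\varepsilon\|^2+2\operatorname{tr}(PS_{\alpha_j}P^\top).$$

The criterion (2) at $\alpha_j$ equals $U(j,c_j)$, whatever $\Lambda$ is.

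Fix the design and the noise, and let $\Lambda\to\infty$. The selected fit on $A$ stays bounded. The coefficient of $\Lambda$ in $PS_\alpha f$ is continuous on $[0,\infty]$ and vanishes only at $0,\alpha_1,\dots,\alpha_L$. So these are the only possible limit points of $\hat\alpha_w$. The point $0$ is excluded if $U(1,c_1)<2k$, since the trace term tends to $2k$ there. In that case, because the product in $p$ is nonnegative, every limit point of the fit has the form

$$c\psi_j+PS_{\alpha_j}\varepsilon\quad\text{with}\quad c\ge c_j,\quad U(j,c)\le\min_lU(l,c_l).$$

Let $\ell$ be the lower limit of the loss on $A$, taken first in $\Lambda$ and then along the sequence in (19). Put $\eta_j=\langle\psi_j^0,e\rangle$ and $\Omega_0=\{\|e-c_1\psi_1^0\|^2<2k\}$. Notice that $\Gamma_j\psi_j^0=0$. On $\Omega_0$ we obtain $\ell=c^2+\|\Gamma_je\|^2$ for some $j$ and $c\ge c_j$ such that

$$c^2-2c\eta_j-\|\Gamma_je\|^2+2(j-1)\le L^2-2L\max_{l\ge2}\eta_l+2L.\tag{21}$$

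Let $\Omega_1=\{\eta_1\le1,\ \max_{l\ge2}\eta_l>2+\frac12\sqrt{\log L}\}$. On this event the right-hand side of (21) is less than $L^2-D-2L$. For $j=1$ the left-hand side is at least $c_1^2-2c_1\ge L^2-D-2L$, so $j=1$ is impossible. Thus $\ell\ge c_1^2$ on $\Omega_0$, and $\ell\ge c_1^2+D$ on $\Omega_0\cap\Omega_1$.

The $\eta_j$ are standard normal with correlations $2^{-|j-l|}\le1/2$ for $j\ne l$. By Slepian's inequality, their maximum over $l\ge2$ is at least $(1-o_P(1))\sqrt{\log L}$. Hence $\mathbf P(\Omega_1)>0.8$ for large $L$. With $L$ fixed, $\mathbf P(\Omega_0)\to1$ as $k\to\infty$. So we may choose $k$ with $\mathbf E\ell\ge c_1^2+3D/4$.

On the other hand, $nR_w^*(f)\le c_1^2+\|PS_{\alpha_1}\|_F^2$, and the last term tends to zero by (19). By Fatou's lemma, there are a design and a value of $\Lambda$ for which

$$nR_w(\hat f_{\hat\alpha_w},f)\ge c_1^2+\frac{2D}3,\qquad nR_w^*(f)\le c_1^2+\frac D6.$$

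Take $\gamma=D/(4L^2)$. Then

$$(1-\gamma)\,nR_w(\hat f_{\hat\alpha_w},f)-nR_w^*(f)\ge\frac D2-\gamma L^2=\frac{\log L}{16\gamma}\ge\frac{\log(1/\gamma)}{32\gamma},$$

and $\gamma\to0$ as $L\to\infty$. $\square$
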